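\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Lint}{L_t^{\mathrm{int}}}
\newcommand{\Lext}{L_t^{\mathrm{ext}}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

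\title[Sharp graph Laplacian asymptotics at isolated singularities]{Sharp curvature conditions for the graph Laplacian at an isolated singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gaussian graph Laplacian at an isolated singularity $x$ of a Riemannian manifold. Pal proved that it converges to the weighted Laplace--Beltrami operator at rate $O(\sqrt t)$ under the Smith--Yang removability hypotheses and H\"older continuity of the Ricci curvature. We obtain the same conclusion assuming only that the Ricci curvature is bounded and that the volume density at $x$ is one. More generally, let $r$ be the distance to $x$ and suppose $|\Ric|=O(r^{-\beta})$ with $\beta<2$. We prove an expansion with one additional term, an explicit first moment of the scalar curvature. For $\beta<3/2$ the classical limit holds if and only if this moment tends to zero, which is the case when $\Scal=o(1/r)$. For the extrinsic operator it suffices that the second fundamental form be $o(r^{-1/2})$. Examples show that the three thresholds are sharp, the first of them in dimensions at least three. We also find the limit at singularities of any other finite density in dimensions three and four.
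\end{abstract}

\maketitle

\section{Introduction}

\subsection{The graph Laplacian and its small-bandwidth limit}

Let $(M,g)$ be a connected smooth Riemannian manifold of dimension $d\ge2$, with distance $d_g$ and metric completion $\widetilde M$. Suppose that points are sampled from a density $p$ with respect to $\vol_g$. The expectation of the unnormalized graph Laplacian with Gaussian weights and bandwidth $t$, evaluated at $x\in\widetilde M$, is
\[
\Lint f(x)=\frac1{t^{d/2+1}}\int_M e^{-d_g(x,z)^2/t}\,\bigl(f(x)-f(z)\bigr)\,p(z)\,d\vol_g(z).
\]
This is the \emph{intrinsic} graph Laplacian. An isometric embedding $\iota:M\to\R^D$ is $1$-Lipschitz, so it extends to $\widetilde M$. Using $\|\iota(x)-\iota(z)\|$ in place of $d_g(x,z)$ gives the \emph{extrinsic} graph Laplacian $\Lext$.

\smallskip
\noindent\textbf{Smooth points.}
At an interior point of a smooth manifold, both operators converge as $t\downarrow0$ to
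\[
\cL f(x):=-\frac{\pi^{d/2}}2\Bigl(\langle\nabla f(x),\nabla p(x)\rangle+\tfrac12\,p(x)\,\Delta_gf(x)\Bigr);
\]
see \citet{BN}, \citet{CL} and \citet{HAL}. Curvature enters only at higher order. For means over small geodesic spheres, the higher-order terms were computed by \citet{GW}, and one of them is a multiple of $\langle\nabla\Scal,\nabla f\rangle$.

\smallskip
\noindent\textbf{Boundaries and singular sets.}
At boundary points, corners and kinks there is in general a term of order $t^{-1/2}$, as shown by \citet{BQWZ} and \citet{PT}. For the ball kernel, \citet{Dias} proves $L^q$ convergence on metric completions, given bounds on the full curvature tensor and on the injectivity radius near the singular set. Convergence in $L^q$ does not determine the value at a singular point, which is our subject.

\subsection{Isolated singularities and what is known about them}

\begin{definition}[\textbf{isolated singularity and its density}]
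A point $x\in\widetilde M\setminus M$ is an \emph{isolated singularity} if some closed ball around $x$ is compact and contains no other point of $\widetilde M\setminus M$. We write $r=d_g(x,\cdot)$, $B_s=\{r<s\}$ and $B_s^*=B_s\setminus\{x\}$. With $\omega_d$ the volume of the Euclidean unit ball, the \emph{volume density} at $x$ is
\[
\vartheta:=\lim_{s\downarrow0}\frac{\vol_g(B_s^*)}{\omega_ds^d}.
\]
\end{definition}

Our curvature hypothesis is
\begin{equation}\label{R}
|\Ric|\le Cr^{-\beta}\quad\text{near }x,\qquad \beta\in[0,2)\setminus\{1\},\qquad\text{and we put }\mu:=\min\{1,2-\beta\}.
\end{equation}
A bound with exponent $1$ implies \eqref{R} for every $\beta\in(1,2)$. Under \eqref{R} the limit $\vartheta$ exists in $(0,\infty]$ (Lemma \ref{lem:defect}). The sectional curvature is denoted by $K$.

The result we improve is Theorem 1.6 of \citet{Pal}, which gives
\begin{equation}\label{eq:Pal}
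\Lint f(x)=\cL f(x)+O(\sqrt t).
\end{equation}
For $d\ge3$ it has four hypotheses, taken from \citet{SY}:
\begin{itemize}
\item a punctured ball $B^*_\varepsilon$ is simply connected;
\item it contains no geodesic loop based at $x$;
\item $\int_0^\varepsilon s\,\sup_{s<r<\varepsilon}|K|\,ds<\infty$;
\item the Ricci curvature is H\"older continuous.
\end{itemize}
There is a variant for $d=2$. Under these hypotheses $g$ extends across $x$ as a $\cC^{2,\alpha}$ metric, and the theory at smooth points applies. For $\Lext$, it is assumed in addition that $\widetilde M$ is a Riemannian submanifold of $\R^D$. The same paper finds growth of order $t^{-1/2}$ for certain metrics whose curvature is of order $r^{-2}$. It does not cover the range between these two situations, where the curvature is unbounded but subquadratic.

Removal of singularities under Ricci bounds has its own literature; see \citet{BKN} and, for recent work in the setting of RCD spaces, \citet{HS} and \citet{AS}. We need a quantitative statement for unbounded Ricci curvature, with no Poincar\'e inequality or noncollapsing assumed near $x$, and we prove it here.

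\subsection{Main results}

There are two regimes.

\noindent\textbf{Density one.} The metric extends continuously across $x$, but it can be too rough for the classical limit to hold. The leading obstruction is a first moment of the scalar curvature (Theorem \ref{thm:main}).

\noindent\textbf{Density different from one.} The singularity cannot be removed. If $d\ge3$ and the tangent cones are flat, the obstruction vanishes by symmetry and the limit is $\vartheta\cL f(x)$. In dimensions three and four, flatness follows from finite density (Theorem \ref{thm:orb}).

We first need a differentiable structure at $x$.

\begin{proposition}[\textbf{Harmonic chart at a singularity of density one}]\label{prop:chart}
Assume \eqref{R} and $\vartheta=1$. There is a homeomorphism $y=(y_1,\dots,y_d)$ from a neighborhood of $x$ onto a neighborhood of $0=y(x)$ in $\R^d$ which, away from $x$, is a smooth chart with harmonic components, and in which
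\begin{equation}\label{eq:h}
|g_{jk}-\delta_{jk}|+|y|\,|\partial g_{jk}|\le C|y|^\mu .
\end{equation}
Any two such charts differ by a $\cC^{2,\mu}$ map.
\end{proposition}

\begin{definition}[\textbf{admissible pairs and the scalar curvature dipole}]
The pair $(f,p)$ is \emph{admissible} if $p$ and $fp$ are integrable and, near $0$ in a harmonic chart, $f\in\cC^{2,\mu}$ and $p\in\cC^{1,\mu}$. Then $\Delta_gf=g^{jk}\partial_j\partial_kf$ and $\langle\nabla f,\nabla p\rangle$ extend continuously to $x$, so $\cL f(x)$ is defined. For a small fixed $s_1>0$, the \emph{scalar curvature dipole} is the vector
\[
\cD_t:=\frac1{t^{d/2}}\int_{|y|<s_1}W\Bigl(\frac{|y|}{\sqrt t}\Bigr)\Scal(y)\,y\,dy,\qquad
W(\rho):=\frac12\int_\rho^\infty s^{d+1}e^{-s^2}\int_\rho^s\frac{\sigma^2-\rho^2}{\sigma^{d+1}}\,d\sigma\,ds .
\]
Since $0<W(\rho)\le C\rho^{1-d}e^{-\rho^2/2}$, the integral converges, and a change of $s_1$ alters it by $O(e^{-c/t})$.
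\end{definition}

\begin{theorem}[\textbf{Expansion of the intrinsic graph Laplacian under a Ricci bound}]\label{thm:main}
Let $x$ be an isolated singularity with $\vartheta=1$ that satisfies \eqref{R}. For every admissible pair,
\begin{equation}\label{eq:main}
\Lint f(x)=\cL f(x)+p(x)\,\langle\nabla f(x),\cD_t\rangle+O\bigl(t^{\min\{1/2,\;3/2-\beta\}}\bigr),\qquad t\downarrow0 .
\end{equation}
\end{theorem}

\begin{corollary}[\textbf{Criteria and rates for convergence}]\label{cor}
Under the hypotheses of Theorem \ref{thm:main}, the following hold for admissible pairs.
\begin{enumerate}
\item[(i)] If $\beta<1$ and $\Scal$ is bounded, in particular if $\Ric$ is bounded, then \eqref{eq:Pal} holds.
\item[(ii)] In general, $\Lint f(x)=\cL f(x)+O(t^{(1-\beta)/2})$.
\item[(iii)] If $\beta<3/2$, then $\Lint f(x)\to\cL f(x)$ for all admissible pairs if and only if $\cD_t\to0$. This is so whenever $\Scal=o(1/r)$.
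\end{enumerate}
\end{corollary}

\begin{theorem}[\textbf{The extrinsic graph Laplacian}]\label{thm:ext}
Let $x$ be an isolated singularity with $\vartheta=1$. Let $\iota:M\to\R^D$ be an isometric embedding with second fundamental form $\II$, such that $\iota(z)\to\iota(x)$ only when $z\to x$.
\begin{enumerate}
\item[(i)] If $|\II|\le Cr^{-\beta/2}$ near $x$, with $\beta\in[0,2)\setminus\{1\}$, then \eqref{R} holds, and $\Lext f(x)=\cL f(x)+O(t^{(1-\beta)/2})$ for admissible pairs.
\item[(ii)] If $|\II|=o(r^{-1/2})$, then $\Lext f(x)\to\cL f(x)$ for every pair that is admissible for some $\beta\in(1,3/2)$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Comparison with the earlier theorem}]
In the setting of Theorem 1.6 of \citet{Pal} the metric is $\cC^{2,\alpha}$ at $x$. Hence $\vartheta=1$, $\Ric$ is bounded, and $f\in\cC^3$, $p\in\cC^2$ have the regularity required above. In the extrinsic case $\II$ is bounded too. That theorem is therefore contained in the case $\beta=0$ of Corollary \ref{cor}(i) and Theorem \ref{thm:ext}(i). We assume nothing about sectional curvature, topology or geodesic loops, and $\iota(\widetilde M)$ need not be a $\cC^2$ submanifold.
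\end{remark}

\begin{theorem}[\textbf{Non-removable singularities}]\label{thm:orb}
Let $d\ge3$, and let $x$ be an isolated singularity with $\vartheta<\infty$ that satisfies \eqref{R}. If $d\ge5$, assume also that $r^2|K|\to0$ at $x$. Then $1/\vartheta$ is an integer. For small $s$, the universal cover of $B_s^*$ has $1/\vartheta$ sheets and has an isolated singularity of density one over $x$. If $\vartheta\ne1$, if $p$ and $fp$ are integrable, and if $(f,p)$ lifts to an admissible pair, then
\[
\Lint f(x)=\vartheta\,\cL f(x)+O(t^{\mu/2}).
\]
In particular, $\Lint f(x)$ converges for every $\beta<2$.
\end{theorem}

\begin{theorem}[\textbf{Sharpness}]\label{thm:sharp}
Each of the following occurs for a metric on a punctured ball of $\R^d$ with $\vartheta=1$, a constant $p>0$, and an admissible $f$ that is harmonic near $x$, so that $\cL f(x)=0$.
\begin{enumerate}
\item[(i)] For $d\ge2$ and $0<\beta<2$: $|K|\le Cr^{-\beta}$, and $\Lint f(x)\sim-c\,t^{(1-\beta)/2}$ with $c>0$.
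\item[(ii)] For $d\ge3$ and $1<\beta<2$: $|K|\le Cr^{-\beta}$, and the remainder in \eqref{eq:main} has exact order $t^{3/2-\beta}$.
\item[(iii)] For $d\ge3$: $|K|\le Cr^{-3/2}$, $\Scal=O(r^{-1/2})$, and $\Lint f(x)$ has a nonzero limit.
\item[(iv)] For $d\ge2$: $M$ is a graph in $\R^{d+1}$, $|\II|\le Cr^{-1/2}$, and $\Lext f(x)$ has a nonzero limit.
\end{enumerate}
\end{theorem}

Thus $o$ cannot be replaced by $O$ in Corollary \ref{cor}(iii) or in Theorem \ref{thm:ext}(ii), and for $d\ge3$ the restriction $\beta<3/2$ cannot be relaxed.

\begin{remark}[\textbf{What is not covered}]
We do not treat $\beta=2$, cone points of surfaces with $\vartheta\ne1$, or non-flat tangent cones in dimension $d\ge5$. All statements concern the continuous operators.
\end{remark}

\subsection{Organization of this paper}

Section \ref{sec:cones} shows that the tangent cones at $x$ are flat. Section \ref{sec:chart} constructs the harmonic chart. Section \ref{sec:exp} proves Theorems \ref{thm:main}, \ref{thm:ext} and \ref{thm:orb} and Corollary \ref{cor}. Section \ref{sec:ex} gives the examples for Theorem \ref{thm:sharp}.

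\section{Tangent cones at isolated singularities}\label{sec:cones}

We assume \eqref{R} throughout this section. The density controls only the total volume of an annulus around $x$. A priori the annulus could be long and thin, or disconnected, and most of the work goes into excluding this.

\begin{proposition}[\textbf{Flat tangent cones}]\label{prop:cone}
Assume $\vartheta=1$, or the hypotheses of Theorem \ref{thm:orb}. Every sequence $s_i\downarrow0$ has a subsequence with the following property. There are a group $\Gamma\subset O(d)$ of order $1/\vartheta$ acting freely on $\Sph$, and embeddings $\Phi_i$ into $M$ of annuli exhausting $(\R^d\setminus\{0\})/\Gamma$, such that:
\begin{itemize}
\item $s_i^{-2}\Phi_i^*g$ converges to the flat metric in $\cC^{1,\alpha}_{\rm loc}$, and $r(\Phi_i(\xi))/s_i\to|\xi|$ locally uniformly;
\item for each $\Lambda>1$ and large $i$, the image of $\{1/(2\Lambda)<|\xi|<2\Lambda\}$ contains $\{s_i/\Lambda\le r\le\Lambda s_i\}$.
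\end{itemize}
\end{proposition}

\subsection{Definitions and quoted theorems}

A \emph{segment} is a minimizing unit-speed geodesic. Points near $x$ are joined by segments of $\widetilde M$, which may pass through $x$. Each $B_s^*$ is connected. Indeed, a point $q\in M$ is joined to $z\in B_s^*$ by a path in $M$ of length less than $r(z)+2r(q)$, and this path stays in $B_s^*$ when $q$ is close enough to $x$.

We use the following known results. They are often stated for complete manifolds, but they are local, and we apply them only on relatively compact subsets of $M$.

\begin{enumerate}
\item[(F1)] \emph{Comparison.} Along a segment in $M$ with $\Ric\ge-k(s)$ at time $s$, the polar volume density $J$ satisfies $\partial_s\log(J/s^{d-1})\le s^{-2}\int_0^s\tau^2k(\tau)\,d\tau$. The corresponding upper bound for the Laplacian of the distance holds in the barrier sense, hence for distributions.
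\item[(F2)] Suppose $B(z,3)$ is relatively compact and has $\Ric\ge-1$. Then $B(z,1)$ satisfies volume doubling, the $L^1$ Neumann--Poincar\'e inequality and the $L^2$ Dirichlet--Poincar\'e inequality, with constants depending on $d$ \citep{Buser}. It supports a cutoff $\zeta$ equal to $1$ on $B(z,\frac12)$ with $|\nabla\zeta|+|\Delta\zeta|\le C(d)$ \citep[Theorem 6.33]{CC}.
\item[(F3)] \emph{Segment inequality} \citep[Theorem 2.11 and its proof]{CC}. Consider a measurable set of pairs $(w,z)$ whose segments $\sigma_{wz}$ have length at most $\ell$ and lie in a set $U\subset M$ on which $\Ric\ge-1$. For $e\ge0$, the integral of $\int_{\sigma_{wz}}e$ over these pairs is at most $C(d,\ell)\vol(U)\int_Ue$.
\item[(F4)] Let $B(z,2)$ be relatively compact with $|\Ric|\le1$. The $\cC^{1,\alpha}$ harmonic radius at $z$ is bounded below if all balls in $B(z,2)$ have at least $1-\epsilon(d)$ times the Euclidean volume \citep{And}. It is also bounded below if $|K|$ is bounded above and $\vol B(z,1)$ is bounded below \citep{CGT,And}. If the harmonic radius is bounded below and $\Ric\to0$, a subsequence converges in $\cC^{1,\alpha}$ to a smooth Ricci-flat metric.
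\item[(F5)] In a noncollapsed limit with Ricci curvature bounded below, a tangent cone at an interior point of a segment has the form $\R\times C(Y)$ \citep{CC,CC1}. If $d=4$, $\vol B(z,1)\ge v$, $|\Ric|\le\epsilon(v)$, and $B(z,2)$ is $\epsilon(v)$-Gromov--Hausdorff close to the ball around a vertex of such a cone, then the harmonic radius at $z$ is bounded below \citep[Theorem 6.1]{CN}.
\item[(F6)] A volume-collapsed limit of surfaces with curvature bounded below is locally a point or a one-dimensional manifold, possibly with boundary \citep{BGP}.
\end{enumerate}

Let $\hat d$ and $\hat B_R(z)$ denote the distance and the open balls of the metric $r^{-2}g$ on $M$. The function $\log r$ is $1$-Lipschitz for $\hat d$. Put $v(z)=\vol_gB(z,r(z)/4)$. Since $r^2|\Ric|\to0$, (F2) applies after scaling to each ball $B(z,r(z)/4)$ near $x$. Chaining such balls gives the following for fixed $R>0$, fixed $\tau\le\frac12$ and small $r(z)$. The set $\hat B_R(z)$ is covered by a bounded number of balls $B(z',\tau r(z'))$ with $z'\in\hat B_R(z)$, and every such ball has volume comparable to $v(z)$. The constants depend only on $d$, $R$ and $\tau$.

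\subsection{A ray along which the Laplacian comparison is almost an equality}

\begin{lemma}\label{lem:defect}
For some $C_0$, the distribution $\nu:=(2d+C_0r^{2-\beta})\vol_g-\Delta r^2$ is a nonnegative measure on a punctured ball. The density $\vartheta$ exists in $(0,\infty]$. If it is finite, then $\int_{B_s^*}r^{-d}\,d\nu<\infty$ for small $s$.
\end{lemma}

\begin{proof}
If $\sigma$ is a segment from $x$ to $z$, then $\epsilon+d_g(\sigma(\epsilon),\cdot)$ is an upper barrier for $r$ at $z$. Applying (F1) and letting $\epsilon\to0$ gives $\Delta r\le(d-1)/r+Cr^{1-\beta}$. Hence $\nu\ge0$.

Write the push-forward of $\vol_g$ under $r$ as $s^{d-1}A$. For a test function $\chi$ on a small interval $(0,s_0)$, the identity $|\nabla r|=1$ gives
\[
\int\chi(r)\,r^{-d}\,d\nu=\int\bigl(2\chi'+C_0s^{1-\beta}\chi\bigr)\,dA .
\]
So $A\exp(-C_0s^{2-\beta}/(4-2\beta))$ is a nonincreasing function, and its limit at $0$ is $d\omega_d\vartheta\in(0,\infty]$. If this limit is finite, the right-hand side is bounded over all $0\le\chi\le1$ of total variation at most $2$. This proves the last claim.
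\end{proof}

From now on $\vartheta<\infty$.

\begin{lemma}\label{lem:ray}
There is a segment $\gamma:[0,\ell]\to\widetilde M$ with $\gamma(0)=x$ such that, for every $R$,
\[
\nu\bigl(\hat B_R(\gamma(s))\bigr)/v(\gamma(s))\to0\qquad\text{as }s\downarrow0 .
\]
\end{lemma}

\begin{proof}
For $R\in\mathbb N$ and a small $s_R$, let $\varrho_R(z)=\int_{\hat B_R(z)\cap B_{s_R}}v^{-1}d\nu$. This function is lower semicontinuous. By Fubini's theorem and Lemma \ref{lem:defect}, $\int\varrho_R\,r^{-d}\,d\vol_g\le C_R\int_{B^*_{s_R}} r^{-d}d\nu<\infty$. Choose $c_R>0$ so that $\varrho=\sum_Rc_R\varrho_R$ satisfies $\int\varrho\,r^{-d}\,d\vol_g<\infty$.

Fix a small $\ell$. For $\epsilon<\ell/2$, let $Q$ be a finite $\epsilon/2$-dense subset of $\{r=\epsilon\}$. Consider the shortest segments $\sigma$ from $Q$ to points $z$ of the annulus $\{2\ell<r<3\ell\}$. Their lengths lie between $r(z)-\epsilon$ and $r(z)-\epsilon/2$, so
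\[
s+\epsilon/2\le r(\sigma(s))\le s+\epsilon .
\]
They therefore lie in $M$, and (F1) gives $J(s)/s^{d-1}\ge cJ(s')/s'^{\,d-1}$ for $s\le s'$, with $c$ independent of $\epsilon$.

Let $E$ be the set of their initial vectors $\xi$. The segments cover the annulus, so $\int_EJ(\ell,\xi)\,d\xi\ge c$. Distinct segments do not meet at times in $(0,\ell]$, so
\[
\int\varrho\,r^{-d}\,d\vol_g\ \ge\ c\int_EJ(\ell,\xi)\int_\epsilon^\ell\varrho(\sigma_\xi(s))\,\frac{ds}s\,d\xi .
\]
Hence one of them has $\int_\epsilon^\ell\varrho(\sigma(s))\,ds/s\le C$, with $C$ independent of $\epsilon$.

Let $\epsilon\to0$. The Arzel\`a--Ascoli theorem and Fatou's lemma give a segment $\gamma$ from $x$ with $\int_0^\ell\varrho(\gamma(s))\,ds/s<\infty$. Finally,
\[
\varrho_R(\gamma(s))\le\int_{s/e}^s\varrho_{R+1}(\gamma(s'))\,\frac{ds'}{s'}\to0,
\]
and $v$ is comparable to $v(\gamma(s))$ on $\hat B_R(\gamma(s))$.
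\end{proof}

\subsection{Blow-ups along the ray}

Fix $s_i\downarrow0$ and put $q_i=\gamma(s_i)$. We use the metric $s_i^{-2}g$, in which $r(q_i)=1$, and the measure $m=\vol_g/v(q_i)$, for which $m(B(q_i,\frac14))=1$. A sequence of sets or points is called \emph{bounded} if it lies in $\hat B_R(q_i)$ for a fixed $R$. The index $i$ is usually suppressed. The symbol $o(1)$ refers to $i\to\infty$ with all other parameters fixed. On bounded sets, $\Ric\to0$ uniformly. By Lemma \ref{lem:ray}, the total variation of $\Delta r^2-2d$ on bounded sets, normalized like $m$, also tends to zero.

The next lemma is a local form of the Bochner argument of \citet{CC}.

\begin{lemma}\label{lem:X}
There are smooth vector fields $X=X_i$ such that $e:=|X-r\nabla r|+|\nabla X-\mathrm{Id}|\to0$ in $L^2(m)$ on bounded sets.

If the harmonic radius is bounded below on bounded sets, then a subsequence, pointed at $q_i$, converges in $\cC^{1,\alpha}$ to a Ricci-flat cone $((0,\infty)\times\Sigma,\ dr^2+r^2g_\Sigma)$. Here $\Sigma$ is connected and complete, and $\vol\Sigma\le d\omega_d\vartheta$.
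\end{lemma}

\begin{proof}
Let $B=B(z,r(z)/4)$ with $z$ bounded. Solve $\Delta b=d$ with $b-r^2/2\in W^{1,2}_0(B)$. Since $\Delta r^{-d}\ge(2d-o(1))r^{-d-2}$, the maximum principle bounds $b$ uniformly. Testing the equation for $b-r^2/2$ with this same function gives $\nabla b-r\nabla r\to0$ in $L^2(B,m)$. By (F2), also $b-r^2/2\to0$ in $L^2$. Thus $|\nabla b|^2-2b\to0$ in $L^1$. Bochner's formula reads
\[
\tfrac12\Delta\bigl(|\nabla b|^2-2b\bigr)=|\Hess b-g|^2+\Ric(\nabla b,\nabla b).
\]
Integrating against the cutoff of (F2) gives $\Hess b-g\to0$ in $L^2$ on the half ball.

Now cover $\hat B_R(q_i)$ by boundedly many half balls, take a subordinate partition of unity $\chi_j$ with bounded gradients, and put $X=\sum\chi_j\nabla b_j$. Then $X-r\nabla r\to0$ in $L^2$, and so does
\[
\nabla X-\mathrm{Id}=\sum\chi_j(\Hess b_j-g)+\sum d\chi_j\otimes(\nabla b_j-r\nabla r).
\]
Letting $R\to\infty$ slowly proves the first claim.

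In the second case, (F4) gives a connected Ricci-flat limit on which $r^{-2}g$ is complete. By Rellich's theorem, $X$ converges in $L^2_{\rm loc}$ to $r\nabla r$. So in the limit $|\nabla r|=1$ and $\Hess(r^2/2)=g$. The flow of $r\nabla r$ is complete and consists of homotheties, which gives the cone. The volume bound follows from the definition of $\vartheta$.
\end{proof}

For a bounded point $w$, put $a=r(w)$, let $\rho$ be the distance from $w$, and define $u\in[-1,1]$ and $\Omega$ by
\[
\rho^2=a^2+r^2-2ar\,u,\qquad \Omega(\delta,\Lambda)=\{1+u\ge\delta,\ 1/\Lambda\le r\le\Lambda\}.
\]
We always take $0<\delta\le\frac12$ and $1/\Lambda\le a\le\Lambda$. A point $z\in\Omega(\delta,\Lambda)$ satisfies $a+r(z)-\rho(z)\ge\delta/(2\Lambda)$. By the triangle inequality, $r\ge\delta/(4\Lambda)$ on every segment from $w$ to $z$. These segments therefore lie in $M$, and within $\hat d$-distance $R(\delta,\Lambda)$ of $w$. By (F1),
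\begin{equation}\label{eq:BG}
m(\Omega(\delta,\Lambda))\le(1+o(1))\Bigl(\frac{\Lambda+a}\tau\Bigr)^dm(B(w,\tau)),\qquad 0<\tau\le a/2 .
\end{equation}

The following lemma says that few segments pass close to $x$. It plays the role of Myers' theorem for the cross-section.

\begin{lemma}\label{lem:Myers}
Let $d\ge3$. Any bounded sequence of points can be moved by a distance $o(1)$ to points $w$ with the following properties.
\begin{enumerate}
\item[(a)] If $\chi\in\cC_c^\infty(0,\infty)$, and $G$ is Lipschitz and vanishes near $-1$, then
\[
\int\Bigl(\chi'(r)+\frac{d-1}r\chi(r)\Bigr)G(u)\,dm=o(1).
\]
\item[(b)] For every bounded sequence of sets $U\subset\{1/\Lambda\le r\le\Lambda\}$,
\[
\limsup_im\bigl(U\setminus\Omega(\delta,\Lambda)\bigr)\le C(d,\Lambda)\,\delta\,\limsup_im(B(w,a/8)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the law of cosines.}
Balls of a fixed small radius with bounded centers have $m$-measure bounded below. So (F3), Chebyshev's inequality and a diagonal argument allow us to choose $w$ with
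\[
\int_{\Omega(\delta,\Lambda)}\Bigl(\int_{\sigma_{wz}}e\Bigr)dm(z)\to0\qquad\text{for all }\delta,\Lambda .
\]
Along $\sigma=\sigma_{wz}$, the function $\langle X,\sigma'\rangle$ has derivative $1+O(e)$. For almost every $z$, it also differs from $(r^2/2)'$ by $O(e)$ almost everywhere on $\sigma$. Integrating twice, backwards from $z$, gives
\[
\langle r\nabla r,\rho\nabla\rho\rangle=\tfrac12(r^2+\rho^2-a^2)+O\Bigl(e(z)+\int_\sigma e\Bigr)\qquad\text{at }z.
\]
Since $a\nabla(ru)=r\nabla r-\rho\nabla\rho$, it follows that $\langle\nabla(ru),\nabla r\rangle-u$ and $|\nabla(ru)|^2-1$ tend to zero in $L^1(\Omega(\delta,\Lambda),m)$. Equivalently,
\begin{equation}\label{eq:u}
\langle\nabla u,\nabla r\rangle\to0,\qquad r^2|\nabla u|^2-(1-u^2)\to0\qquad\text{in }L^1(\Omega(\delta,\Lambda),m).
\end{equation}
Testing $\Delta r^2=2d+o(1)$ with $r^{-1}\chi(r)G(u)$ now gives (a).

\textbf{Step 2: thin strips have small measure.}
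By (F1), $\Delta\rho^2\le2d+o(1)$ in the interior of each $\Omega(\delta,\Lambda)$. So the negative part of the measure $\Delta(ru)=(\Delta r^2-\Delta\rho^2)/(2a)$ has mass $o(1)$ there. Test this measure with $\chi(r)\psi(u)$, where $\chi,\psi\ge0$ and $\psi$ is Lipschitz and vanishes near $-1$. By \eqref{eq:u},
\[
\int\Bigl(\chi'u\psi+\frac\chi r(1-u^2)\psi'\Bigr)dm\le o(1).
\]
By (a) with $G=u\psi$, this becomes
\[
\int\frac\chi r\Bigl((1-u^2)\psi'-(d-1)u\psi\Bigr)dm\le o(1).
\]
Let $F$ equal $0$ for $1+u\le\delta$, equal $1$ for $1+u\ge2\delta$, and be linear in between. For $\psi=F/(1+u)$, the bracket is
\[
(1-u)F'-\frac{1+(d-2)u}{1+u}F\ \ge\ F'-(d-2)F,
\]
because $d\ge3$ and $u\le0$ on the support of $F'$. Take $\chi=1$ on $[1/\Lambda,\Lambda]$, supported in $[1/(2\Lambda),2\Lambda]$, and use \eqref{eq:BG}. We obtain
\begin{equation}\label{eq:strip}
m\bigl(\{\delta<1+u<2\delta,\ 1/\Lambda\le r\le\Lambda\}\bigr)\le C(d,\Lambda)\,\delta\,m(B(w,a/8))+o(1).
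\end{equation}

\textbf{Step 3: the region beyond the strips is negligible.}
By \eqref{eq:u} and \eqref{eq:strip}, the integral of $|\nabla F(u)|$ over any bounded set is at most $C\sqrt\delta+o(1)$, with $C$ independent of $\delta$. Also $F(u)=1$ on $B(w,a/4)$. Apply the $L^1$ Poincar\'e inequality along chains of balls starting from that ball. This gives $\int_U(1-F(u))\,dm\le C\sqrt\delta+o(1)$. Hence
\[
\lim_{\delta\to0}\ \limsup_i\ m(U\cap\{1+u\le\delta\})=0 .
\]
Summing \eqref{eq:strip} over the values $(2/3)^k\delta$, $k\ge1$, now gives (b).
\end{proof}

\begin{lemma}\label{lem:diam}
The function $z\mapsto\hat d\bigl(z,\gamma(r(z))\bigr)$ is bounded near $x$.
\end{lemma}

\begin{proof}
We claim that there is $R_0=R_0(d,\vartheta)$ such that, in any blow-up, every bounded sequence $z_i$ with $r(z_i)=1$ satisfies $\limsup\hat d(z_i,q_i)\le R_0$. Granting this, the continuous function in the statement omits the value $R_0+1$ on $B_s^*$ for small $s$. It vanishes on $\gamma$, and $B_s^*$ is connected, so the lemma follows.

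Let $d\ge3$. First apply Lemma \ref{lem:Myers}(b) with $w$ near $z_i$ and $U=B(q_i,\frac14)$. For small $\delta$ and large $i$ it gives $m(\Omega(\delta,2))\ge\frac12$. By \eqref{eq:BG}, $m(B(z_i,\frac14))\ge c(d)$. Next apply Lemma \ref{lem:Myers}(b) with $w$ near $q_i$ and $U=B(z_i,\frac14)$. Now $m(B(w,a/8))\le1$. So for some $\delta=\delta(d)$ and large $i$, the ball $U$ meets $\Omega(\delta,2)$. That set lies within $\hat d$-distance $R(\delta,2)$ of $w$, which proves the claim.

Let $d=2$, so that $K\to0$ on bounded sets. After passing to a subsequence there are two cases. If $v(q_i)\ge cs_i^2$, then (F4) and Lemma \ref{lem:X} give convergence to a cone over a circle of length at most $2\pi\vartheta$, and $R_0=\pi\vartheta$ works. If $v(q_i)/s_i^2\to0$, then by (F6) the pointed Gromov--Hausdorff limit of $(M,\hat d,q_i)$ is a connected one-dimensional manifold. The limit of $\gamma$ is a closed subset of it, homeomorphic to $\R$ via $\log r$. It is therefore the whole limit, and $\hat d(z_i,q_i)\to0$.
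\end{proof}

\subsection{Proof of Proposition \ref{prop:cone}}

\begin{proof}
By Lemma \ref{lem:diam}, each rescaled annulus $\{1/\Lambda\le r\le\Lambda\}$ is a bounded set. Its volume tends to $\vartheta\omega_d(\Lambda^d-\Lambda^{-d})$. Hence $v(z)\ge c\,r(z)^d$ for all $z$ near $x$. We show that the harmonic radius is bounded below along any bounded sequence of points.

If $d\le3$ or $r^2|K|\to0$, the rescaled sectional curvature tends to zero, and (F4) applies.

If $\vartheta=1$ and $d\ge3$, combine Lemma \ref{lem:Myers}(b), for $U$ the whole annulus, with \eqref{eq:BG} for $\tau=a/2$. Let $i\to\infty$, then $\delta\to0$, then $\Lambda\to\infty$. This gives
\[
\liminf_{z\to x}\frac{\vol_gB(z,r(z)/2)}{\omega_d(r(z)/2)^d}\ge1 .
\]
The same bound holds for smaller radii by (F1), so (F4) applies.

If $d=4$, use Lemma \ref{lem:Myers}(a) with $G\ge0$ supported in $(1-\epsilon,1]$ and $G(1)>0$. Any limit of the push-forward of $G(u)\,m$ under $r$ equals $c\,r^{d-1}dr$. Here $c>0$, since $u$ is close to $1$ near $w$. So for large $i$ there are points with $|r-2a|<\epsilon$ and $u>1-\epsilon$. As $\epsilon$ is arbitrary and $\rho^2=(r-a)^2+2ar(1-u)$, the limit of $w$ is an interior point of a segment. Then (F5) applies at a small fixed scale.

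In each case Lemma \ref{lem:X} gives convergence to a Ricci-flat cone over a connected $\Sigma$. Since whole annuli are bounded sets, $\vol\Sigma=d\omega_d\vartheta$ and the second assertion of the proposition holds. We have $\Ric_\Sigma=(d-2)g_\Sigma$. If $\vartheta=1$, then $\Sigma$ is the unit sphere: this is clear for $d=2$, and is the equality case of Bishop's inequality for $d\ge3$. If $d\in\{3,4\}$ or $r^2|K|\to0$, then $\Sigma$ has constant curvature one. So $\Sigma=\Sph/\Gamma$ with $|\Gamma|=1/\vartheta$.
\end{proof}

\section{Harmonic coordinates across the singularity}\label{sec:chart}

In this section \eqref{R} holds and $\vartheta=1$, so all blow-ups converge to $\R^d\setminus\{0\}$. Harmonic coordinates were already used for removing singularities by \citet{BKN} and \citet{SY}. Three-circles arguments like the one below appear in \citet{CT}. Renormalizing a harmonic map by a matrix at each scale is an idea of \citet{CN}.

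\subsection{Harmonic functions near the singularity}

We call $u$ \emph{harmonic on $B_s$} if it is bounded and harmonic on $B_s^*$, and we put $\|u\|_s^2=s^{-d}\int_{B_s^*}u^2\,d\vol_g$.

Since $\vol_gB_s^*\le Cs^2$, there are logarithmic cutoffs $\zeta_j\to1$ that vanish near $x$ and satisfy $\int|\nabla\zeta_j|^2\to0$. Testing with $\zeta_j^2(u-k)_+$ shows that the maximum principle holds across $x$. Harnack's inequality holds uniformly on annuli, by Proposition \ref{prop:cone}. Together they give $\operatorname{osc}_{B_{s/2}}u\le(1-c)\operatorname{osc}_{B_s}u$. So $u$ extends continuously to $x$, with a scale-invariant modulus.

This yields a compactness property. Let $u_i$ be harmonic on $B_{\Lambda s_i}$ with $\|u_i\|_{\Lambda s_i}$ bounded, where $s_i\to0$. After rescaling by $s_i$, a subsequence converges to a Euclidean harmonic function on the full ball $\{|\xi|<\Lambda\}$. The convergence is locally uniform, including at the origin, and is in $\cC^2_{\rm loc}$ away from the origin.

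\begin{lemma}\label{lem:three}
For small $s$ and $u$ harmonic on $B_s$, the inequality $\|u\|_s\le3\|u\|_{s/2}$ implies $\|u\|_{s/2}\le3\|u\|_{s/4}$.
\end{lemma}

\begin{proof}
Otherwise compactness gives a Euclidean harmonic function with $\|u\|_1\le3$, $\|u\|_{1/2}=1$ and $\|u\|_{1/4}\le\frac13$. For such a function $\|u\|_s^2=\sum_{k\ge0}c_ks^{2k}$ with $c_k\ge0$. So the Cauchy--Schwarz inequality $\|u\|_{1/2}^2\le\|u\|_1\|u\|_{1/4}$ is an equality. Then $u$ is homogeneous of an integer degree $k$ with $2^k=3$, which is impossible.
\end{proof}

\subsection{Proof of Proposition \ref{prop:chart}}

\begin{proof}
\textbf{Step 1: construction of the chart.}
Take embeddings $\Phi_i$ as in Proposition \ref{prop:cone}. On the region enclosed by $\Phi_i(\{|\xi|=2\})$, solve by exhaustion the Dirichlet problems with boundary values $\xi_1,\dots,\xi_d$, and subtract the values at $x$. As $i\to\infty$, the solutions converge to $\xi_1,\dots,\xi_d$.

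Fix a large $i$ and call the solutions $y_1,\dots,y_d$. Every nontrivial linear combination $u$ of them satisfies $0<\|u\|_{s_i}\le3\|u\|_{s_i/2}$, because the ratio equals $2$ for linear functions. By Lemma \ref{lem:three},
\[
\|u\|_{\Lambda s}\le C\Lambda^{\log_23}\|u\|_s\qquad(s\le\Lambda s\le s_i).
\]
So every normalized blow-up limit of such combinations is an entire harmonic function of subquadratic growth that vanishes at $0$. It is therefore linear. Choose invertible matrices $A_s$ so that the components of $A_sy$ have the same Gram matrix for $\|\cdot\|_s$ as the Euclidean coordinates have on the unit ball. Then every blow-up limit of $A_sy$ is an orthogonal linear map.

It follows that $dy$ is invertible on a punctured ball. The map $y$ is also injective near $x$. If not, take $z\ne z'$ tending to $x$ with $y(z)=y(z')$ and $r(z)\ge r(z')$, and blow up at scale $r(z)$. The two points must converge to the same point of the unit sphere, which contradicts the $\cC^1$ convergence there.

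The image of a small $B_s^*$ meets a small punctured Euclidean ball in a nonempty open and closed set, so it contains that punctured ball. By compactness, $y$ is a homeomorphism near $x$.

\textbf{Step 2: decay of the Christoffel symbols.}
Let $\Xi$ be the difference between the Levi-Civita connection and the flat connection of the chart $y$. This tensor does not change when $y$ is replaced by $A_sy$. So $\eta:=r|\Xi|_g\to0$ at $x$, by Step 1. Fix $0<\lambda<1$ with $\lambda\le2-\beta$. We claim that
\begin{equation}\label{eq:eta}
\eta\le Cr^\lambda .
\end{equation}

Suppose not. Then for some $\sigma_i\downarrow0$, the maximum of $\eta/(r+\sigma_i)^\lambda$ over a fixed small closed ball tends to infinity. Let it be attained at $z_i$, and now put $s_i=r(z_i)$ and $\eta_i=\eta(z_i)$. Then
\[
s_i\to0,\qquad\eta_i\to0,\qquad s_i^{2-\beta}/\eta_i\to0,\qquad\eta\le\eta_i\max\{1,(r/s_i)^\lambda\}.
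\]
Let $g_i$ be the matrix of $s_i^{-2}g$ in the harmonic chart $\xi=A_{s_i}y$. It converges to the identity in $\cC^1_{\rm loc}(\R^d\setminus\{0\})$. In any harmonic chart,
\begin{equation}\label{eq:harm}
g^{ab}\partial_a\partial_bg_{jk}=-2\Ric_{jk}+O(|\partial g|^2).
\end{equation}
Therefore $k_i=(g_i-g_i(z_i))/\eta_i$ satisfies, on compact subsets of $\R^d\setminus\{0\}$ and for large $i$,
\[
|\partial k_i|\le C(d)\,|\xi|^{-1}\max\{1,|\xi|^\lambda\},\qquad g_i^{ab}\partial_a\partial_bk_i=O\bigl(s_i^{2-\beta}/\eta_i+\eta_i\bigr)\to0 .
\]
Also $|\partial k_i(z_i)|\ge c$. By $W^{2,q}$ estimates, a subsequence converges in $\cC^1_{\rm loc}$ to a nonconstant harmonic matrix $k$ on $\R^d\setminus\{0\}$ with the same gradient bound.

If $d\ge3$, the singularity of $k$ at $0$ is at most logarithmic, hence removable. Since $\partial k\to0$ at infinity, $k$ is constant. This is a contradiction.

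If $d=2$, then $k=k_0\log|\xi|+k_1$ for constant symmetric matrices $k_0,k_1$. For a unit vector $a$, the function $u=a\cdot\xi$ is harmonic without critical points, so $\Delta\log|\nabla u|=K$. Moreover $r\,\bigl|\nabla\log|\nabla u|\bigr|\le\eta\to0$, so the flux of $\log|\nabla u|$ through small curves around $x$ tends to zero. Its flux through $\{|\xi|=1\}$ therefore equals the enclosed total curvature, which is $O(s_i^{2-\beta})=o(\eta_i)$. Dividing by $\eta_i$ and passing to the limit gives $k_0(a,a)=0$. So $k$ is again constant. This proves \eqref{eq:eta}.

\textbf{Step 3: the estimate \eqref{eq:h}.}
For a constant vector $a\neq0$ in the chart $y$, we have $|\nabla\log g(a,a)|\le2|\Xi|$. By \eqref{eq:eta} and Lemma \ref{lem:diam}, the oscillation of $\log g(a,a)$ on $\{s/2\le r\le s\}$ is $O(s^\lambda)$, uniformly in $a$. So $g_{jk}$ has a positive definite limit at $x$. After a linear change of $y$, this limit is $\delta_{jk}$. Then $r/|y|\to1$, and \eqref{eq:h} holds with $\lambda$ in place of $\mu$.

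If $\beta>1$, take $\lambda=2-\beta=\mu$. If $\beta<1$, take $\lambda\in(\frac12,1)$. Then \eqref{eq:harm} shows that $\partial_a(g^{ab}\partial_bg_{jk})\in L^q$ for some $q>d$. This holds weakly across $0$, because the flux through $\{|y|=\epsilon\}$ is $O(\epsilon^{d-2+\lambda})$. The coefficients are H\"older continuous, so $g\in\cC^{1,\alpha}$ for some $\alpha>0$ \citep[Section 8.11]{GT}. This gives \eqref{eq:h} with $\mu=1$.

\textbf{Step 4: changes of chart.}
Let $u$ be harmonic near $x$. On a small coordinate ball, solve $g^{jk}\partial_j\partial_k\tilde u=0$ with the boundary values of $u$. By Schauder theory $\tilde u\in\cC^{2,\mu}$ if $\beta>1$, and $\tilde u\in\cC^{3,\alpha}$ if $\beta<1$. By the maximum principle, $\tilde u=u$. Apply this to the components of a second harmonic chart.
\end{proof}

\section{Expansions of the graph Laplacians}\label{sec:exp}

\subsection{The first moment of a geodesic ball}

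As for other mean value operators, convergence is decided by a first moment; compare the criterion of \citet{BJT} in sub-Riemannian geometry. We compute this moment in the chart of Proposition \ref{prop:chart}. Write $g=\delta+h$ and $H=\sum_jh_{jj}$, and let $\Theta$ range over $\Sph$.

\begin{lemma}[\textbf{distance to the singularity}]\label{lem:dist}
We have $r(s\Theta)=s+\frac12\int_0^sh_{\sigma\Theta}(\Theta,\Theta)\,d\sigma+O(s^{1+2\mu})$.
\end{lemma}

\begin{proof}
Let $\varphi(s\Theta)$ denote the right-hand side without the error term. The straight path from $0$ to $s\Theta$ has $g$-length $\varphi+O(s^{1+2\mu})$, which gives the upper bound. By \eqref{eq:h}, $\partial\varphi=\Theta+\zeta$, where $|\zeta|\le Cs^\mu$ and $\zeta\cdot\Theta=\frac12h(\Theta,\Theta)$. Hence
\[
|d\varphi|_g^2=1+2\zeta\cdot\Theta-h(\Theta,\Theta)+O(s^{2\mu})=1+O(s^{2\mu}).
\]
Integrating along a segment from $x$ gives the lower bound.
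\end{proof}

\begin{lemma}[\textbf{the first moment in terms of scalar curvature}]\label{lem:moment}
The vector $P(s):=\int_{B_s^*}y\,d\vol_g$ satisfies
\[
P(s)=-\frac{s^d}4\int_0^s\frac1{\sigma^{d+1}}\int_{|y|<\sigma}(\sigma^2-|y|^2)\,\Scal(y)\,y\,dy\,d\sigma+O(s^{d+1+2\mu}).
\]
\end{lemma}

\begin{proof}
Define the vectors
\[
T(s)=\int_{\Sph}H(s\Theta)\,\Theta\,d\Theta,\qquad N(s)=\int_{\Sph}h_{s\Theta}(\Theta,\Theta)\,\Theta\,d\Theta,
\]
\[
I(s)=\int_0^s\sigma^dT(\sigma)\,d\sigma,\qquad D(s)=\int_{|y|<s}\Scal(y)\,y\,dy .
\]
We have $\sqrt{\det g}=1+\frac12H+O(|y|^{2\mu})$. By Lemma \ref{lem:dist}, the ball $B_s$ is bounded in the direction $\Theta$ at radius $s-\frac12\int_0^sh_{\sigma\Theta}(\Theta,\Theta)\,d\sigma+O(s^{1+2\mu})$. Hence
\begin{equation}\label{eq:P}
P(s)=\frac{s^d}2\Bigl(s^{-d}I(s)-\int_0^sN\Bigr)+O(s^{d+1+2\mu}).
\end{equation}

We first eliminate $N$ by a Pohozaev-type identity. Harmonicity of the chart means $\partial_j(\sqrt{\det g}\,g^{jk})=0$. So the tensor $k=h-\frac12H\delta$ has Euclidean divergence $O(|y|^{2\mu-1})$. Its trace is $(1-\frac d2)H$. For a unit vector $a$, the conformal field
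\[
Y=2(a\cdot y)\,y+(s^2-|y|^2)\,a
\]
has symmetrized gradient $2(a\cdot y)\delta$, and equals $2s^2(a\cdot\Theta)\Theta$ on $\{|y|=s\}$. Apply the divergence theorem to $k(Y,\cdot)$ on $\{0<|y|<s\}$. The origin does not contribute, and we get
\[
2s^{d+1}\,a\cdot\bigl(N-\tfrac12T\bigr)=(2-d)\,a\cdot I+O(s^{d+1+2\mu}).
\]
Thus $N=\frac12T-\frac{d-2}2s^{-d-1}I+O(s^{2\mu})$, and
\begin{equation}\label{eq:P'}
\Bigl(s^{-d}I-\int_0^sN\Bigr)'=T-d\,s^{-d-1}I-N=\frac{s^{d+1}T-(d+2)I}{2s^{d+1}}+O(s^{2\mu}).
\end{equation}

Next we eliminate $T$. Let $\Delta_0$ be the Euclidean Laplacian. We have $\sum_j\Ric_{jj}=\Scal+O(|y|^{\mu-\beta})$ and $\mu-\beta\ge2\mu-2$. So the trace of \eqref{eq:harm} is
\[
\Delta_0H=-2\Scal+\partial_a\bigl((\delta^{ab}-g^{ab})\partial_bH\bigr)+O(|y|^{2\mu-2}).
\]
The field inside the divergence is $O(|y|^{2\mu-1})$. Multiply by $y$ and integrate over $\{0<|y|<s\}$. By \eqref{eq:h} the boundary terms at the origin vanish, and Green's formula gives
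\[
s^dT'-s^{d-1}T=-2D(s)+O(s^{d-1+2\mu}).
\]
Since $(s^{d+1}T-(d+2)I)'=s^{d+1}T'-s^dT$, we obtain
\begin{align*}
s^{d+1}T-(d+2)I&=-2\int_0^s\sigma D(\sigma)\,d\sigma+O(s^{d+1+2\mu})\\
&=-\int_{|y|<s}(s^2-|y|^2)\Scal(y)\,y\,dy+O(s^{d+1+2\mu}).
\end{align*}
Insert this into \eqref{eq:P'}, integrate from $0$, and use \eqref{eq:P}.
\end{proof}

\begin{remark}
For a smooth metric, the integral in Lemma \ref{lem:moment} has leading term $-\frac{\omega_d\,s^{d+4}}{8(d+2)(d+4)}\nabla\Scal(x)$. This corresponds to the term $\langle\nabla\Scal,\nabla f\rangle$ of \citet{GW}. It is negligible at a smooth point, but at a singular point it can dominate.
\end{remark}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The complement of a small fixed ball $B_{s_0}$ contributes $O(e^{-c/t})$. On that ball,
\[
(f-f(x))\,p=p(x)\,\partial f(0)\cdot y+Q(y)+O(|y|^{2+\mu}),
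\]
where $Q(y)=\frac12p(x)\,\partial^2f(0)(y,y)+(\partial f(0)\cdot y)(\partial p(0)\cdot y)$.

The Taylor remainder contributes $O(t^{\mu/2})$. In the term containing $Q$, replacing $r$ by $|y|$ and $d\vol_g$ by $dy$ also costs $O(t^{\mu/2})$. Since $t^{-d/2-1}\int e^{-|y|^2/t}y_jy_k\,dy=\frac12\pi^{d/2}\delta_{jk}$, we get
\begin{equation}\label{eq:pre}
\Lint f(x)=\cL f(x)-\frac{p(x)}{t^{d/2+1}}\Bigl\langle\nabla f(x),\int_{B^*_{s_0}}e^{-r^2/t}\,y\,d\vol_g\Bigr\rangle+O(t^{\mu/2}).
\end{equation}
Up to $O(e^{-c/t})$, the last integral equals $\int_0^{s_0}\frac{2s}te^{-s^2/t}P(s)\,ds$. By Lemma \ref{lem:moment} and Fubini's theorem, this is
\[
-\int_{|y|<s_1}\Scal(y)\,y\,\biggl[\frac1{2t}\int_{|y|}^\infty s^{d+1}e^{-s^2/t}\int_{|y|}^s\frac{\sigma^2-|y|^2}{\sigma^{d+1}}\,d\sigma\,ds\biggr]dy+O\bigl(t^{(d+1)/2+\mu}\bigr).
\]
The bracket equals $t\,W(|y|/\sqrt t)$. So the middle term of \eqref{eq:pre} is $p(x)\langle\nabla f(x),\cD_t\rangle+O(t^{\mu-1/2})$. Finally, $\mu/2\ge\mu-\frac12=\min\{\frac12,\frac32-\beta\}$.
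\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Substitute $y=\sqrt t\,\xi$ in $\cD_t$. If $|\Scal|\le Cr^{-\beta'}$ with $0\le\beta'<2$, then $\cD_t=O(t^{(1-\beta')/2})$. Taking $\beta'=0$ gives (i). Taking $\beta'=\beta$ gives (ii), since $\mu-\frac12\ge\frac{1-\beta}2$.

For $\beta<3/2$ the remainder in \eqref{eq:main} tends to zero. Choosing $p(x)>0$ and $f=y_j$ near $x$ proves the equivalence in (iii). If $\Scal=o(1/r)$, then $\cD_t\to0$ by dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ext}}

\begin{proof}
By the Gauss equation, $|\Ric|\le C|\II|^2$. So Corollary \ref{cor} gives both assertions with $\Lint$ in place of $\Lext$. It remains to compare the kernels.

Put $\epsilon(s)=\int_0^s\sup_{\{r=\sigma\}}|\II|\,d\sigma$. Let $c:[0,r]\to\R^D$ be the image of a segment from $x$ to $z$. Then $\|c'\|=1$ and $\|c''\|\le|\II|$, so
\[
0\le r^2-\|\iota(z)-\iota(x)\|^2=\frac12\int_0^r\!\!\int_0^r\|c'(\sigma)-c'(\tau)\|^2\,d\sigma\,d\tau\le\frac12r^2\epsilon(r)^2 .
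\]
On a small ball $B_{s_0}$, the two kernels therefore differ by at most $t^{-1}r^2\epsilon(r)^2e^{-r^2/(2t)}$. Outside it both are exponentially small, by the assumption on $\iota$. Since $|(f-f(x))p|\le Cr$ near $x$,
\[
|\Lext f(x)-\Lint f(x)|\le\frac C{t^{d/2+2}}\int_0^{s_0}s^{d+2}\epsilon(s)^2e^{-s^2/(2t)}\,ds+O(e^{-c/t}).
\]
In case (i), $\epsilon(s)^2\le Cs^{2-\beta}$, and the bound is $O(t^{(1-\beta)/2})$. In case (ii), $\epsilon(s)^2=o(s)$, and the bound is $o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:orb}}

\begin{proof}
In the blow-ups of Proposition \ref{prop:cone}, segments ending at $x$ converge in $\cC^1_{\rm loc}$ to radial lines. So near $x$ the function $r$ has no critical points in the sense of \citet{GS}. By the isotopy lemma, for small $s$ the inclusion of any annulus $\{s'\le r\le s''\}$ into $B_s^*$ is a homotopy equivalence. Nesting such annuli alternately with images of annuli of the cone shows that $\pi_1(B_s^*)\cong\Gamma$.

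In the universal cover, the preimage of $\{s'/2\le r\le s'\}$ has diameter $O(s')$. So the completion adds a single point $\check x$ over $x$, and the distance to $\check x$ is the lift of $r$. It is an isolated singularity that satisfies \eqref{R} and has density $|\Gamma|\vartheta=1$.

Let $\vartheta\ne1$, and let $\tau$ be a nontrivial deck transformation. It carries one harmonic chart to another, so it is differentiable at $\check x$, with orthogonal differential. It moves every point $z$ near $\check x$ by at least $c\,r(z)$, because the corresponding balls in $M$ lie in simply connected sets. So its differential fixes no nonzero vector. The lift of $f$ is $\tau$-invariant, hence its gradient vanishes at $\check x$.

On the cover, \eqref{eq:pre} therefore reduces to $\cL f(x)+O(t^{\mu/2})$. The integral over the cover is $|\Gamma|$ times the integral over $B_s^*$, and the result follows.
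\end{proof}

\section{Explicit examples}\label{sec:ex}

We prove Theorem \ref{thm:sharp}. In each example, $M$ is a small punctured ball with Cartesian coordinates $\xi=|\xi|\Theta$, and $g$ is H\"older continuous with $g(0)=\delta$. So $\vartheta=1$. Bounded harmonic functions are weak solutions across $0$, and hence are $\cC^1$ in $\xi$. After a rotation, the harmonic chart is a $\cC^1$ change of variables $y=\xi+o(|\xi|)$. We take $p$ constant, and $f$ equal to $y_1$ times a cutoff that is $1$ near $x$. Then $\cL f(x)=0$.

\subsection{A conformal metric with a scalar curvature dipole}

Let $0<\beta<2$ and
\[
g=e^{2\phi}\delta,\qquad\phi(\xi)=\xi_1\int_1^{|\xi|}\sigma^{-\beta}\,d\sigma .
\]
Then $|\partial^2\phi|\le C|\xi|^{-\beta}$, $|\partial\phi|^2=o(|\xi|^{-\beta})$ and $\Delta_0\phi=(d+1-\beta)|\xi|^{-\beta}\Theta_1$. Hence $|K|\le Cr^{-\beta}$ and
\[
\Scal=-2(d-1)(d+1-\beta)\,|\xi|^{-\beta}\,\Theta_1+o(|\xi|^{-\beta}).
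\]
Since $W>0$, the first component of $\cD_t$ is asymptotic to $-c\,t^{(1-\beta)/2}$ with $c>0$. The remainder in \eqref{eq:main} is of smaller order; for $\beta=1$, apply Theorem \ref{thm:main} with exponent $5/4$. This proves (i).

\begin{remark}
For $d\ge3$ these metrics satisfy the first three Smith--Yang hypotheses. The curvature integral converges because $\beta<2$. Small punctured balls are simply connected, by the proof of Theorem \ref{thm:orb}. There are no short geodesic loops at $x$, because $|\xi|^2$ is strictly convex on a punctured ball. So these three hypotheses alone do not even keep $\Lint f(x)$ bounded.

For $d=2$, the curvature is integrable and $\phi$ has no flux at $0$, so the Gauss--Bonnet formula holds across $x$. A regularity assumption on the curvature must therefore be understood in the two-dimensional case of Theorem 1.6 of \citet{Pal} as well.
\end{remark}

\subsection{Twisted spheres}

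Let $d\ge3$, $1<\beta<2$ and $\mu=2-\beta$. Let $k_0$ be the round metric on $\Sph$. Choose a smooth divergence-free field $Z\not\equiv0$ supported in $\{\Theta_1>0\}$. It vanishes on an open set, so it is not a Killing field. Let $\Psi_\tau$ be its flow and $\mathrm{Lie}_Z$ the Lie derivative. Then
\[
E:=\tfrac{\mu^2}4\,|\mathrm{Lie}_Zk_0|^2\qquad\text{satisfies}\qquad\int_{\Sph}E\,\Theta_1\,d\Theta>0 .
\]
Consider
\[
g=dr^2+r^2e^{2\phi}k_r,\qquad k_r=\Psi_{r^\mu}^*k_0,
\]
where either $\phi=0$, or $\mu=\frac12$ and $\phi=r\varphi(\Theta)$ with $\varphi$ smooth. The Cartesian components of $g-\delta$ are smooth functions of $(r^\mu,\Theta)$ that vanish at $r=0$. So $|K|\le Cr^{-\beta}$.

Here $r=|\xi|$ is the distance to $x$, and $d\vol_g=r^{d-1}e^{(d-1)\phi}dr\,d\Theta$. The harmonic function $f$ has zero flux through small spheres, so
\begin{equation}\label{eq:mean}
\frac d{dr}\int_{\Sph}f\,e^{(d-1)\phi}\,d\Theta=(d-1)\int_{\Sph}f\,\partial_r\phi\,e^{(d-1)\phi}\,d\Theta .
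\end{equation}
The shape operator of the spheres is $\kappa\,\mathrm{Id}+\frac12k_r^{-1}\partial_rk_r$, where $\kappa=1/r+\partial_r\phi$ and the second term is trace-free. The Gauss and Riccati equations give
\begin{equation}\label{eq:scal}
\Scal=\Scal_{r^2e^{2\phi}k_r}-2(d-1)\partial_r\kappa-d(d-1)\kappa^2-r^{2\mu-2}\,E\circ\Psi_{r^\mu}.
\end{equation}

\emph{Proof of (ii).} Take $\phi=0$. By \eqref{eq:mean}, $f$ has mean zero on small spheres, so $\Lint f(x)=O(e^{-c/t})$. By \eqref{eq:scal}, $\Scal=-r^{2\mu-2}(E+o(1))$. So the first component of $\cD_t$ is asymptotic to $-c\,t^{\mu-1/2}$ with $c>0$. The remainder in \eqref{eq:main} therefore has exact order $t^{\mu-1/2}=t^{3/2-\beta}$.

\emph{Proof of (iii).} Take $\mu=\frac12$ and $\phi=r\varphi$. The formula for the scalar curvature of a conformal metric on the sphere turns \eqref{eq:scal} into
\[
\Scal=-\frac1r\Bigl(2(d-2)\Delta_{k_0}\varphi+4(d-1)^2\varphi+E\Bigr)+O(r^{-1/2}).
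\]
The number $2(d-1)^2/(d-2)=2d+2/(d-2)$ lies strictly between the consecutive eigenvalues $2d$ and $3(d+1)$ of $-\Delta_{k_0}$. So we can choose $\varphi$ to make the bracket vanish. Then $\Scal=O(r^{-1/2})$.

Pairing the equation for $\varphi$ with $\Theta_1$ gives $2d(d-1)\int\varphi\,\Theta_1=-\int E\,\Theta_1\ne0$. Since $f=r\Theta_1+o(r)$, \eqref{eq:mean} yields
\[
\int_{\Sph}f\,e^{(d-1)\phi}\,d\Theta=\frac{d-1}2\,r^2\int_{\Sph}\varphi\,\Theta_1\,d\Theta+o(r^2).
\]
Integrating against $t^{-d/2-1}e^{-r^2/t}r^{d-1}dr$ shows that $\Lint f(x)$ has a nonzero limit.

\subsection{A graph in Euclidean space}

Let $\iota(\xi)=(\xi,F(\xi))$, where $F=|\xi|^{3/2}\chi(\Theta)$ with $\chi$ smooth. Then $|\II|\le Cr^{-1/2}$. Put $G_t=t^{-d/2}e^{-\|\iota\|^2/t}$ and $\mathcal E(t)=\int_MG_tf\,d\vol_g$. Then $\Lext f(x)=-p\,\mathcal E(t)/t$, and $\mathcal E(t)\to0$ as $t\downarrow0$. With $\iota^\perp$ the normal part of $\iota$, differentiation gives
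\[
4\partial_tG_t-\Delta_gG_t=G_t\Bigl(\frac{4\|\iota^\perp\|^2}{t^2}+\frac{2\langle\Delta_g\iota,\iota\rangle}t\Bigr).
\]
To leading order, the normal components of $\iota$ and $\Delta_g\iota$ are $F-\xi\cdot\partial F=-F/2$ and $\Delta_0F$. Also $\int f\,\Delta_gG_t=\int G_t\,\Delta_gf=O(e^{-c/t})$. Hence
\[
4\mathcal E'(t)\longrightarrow\int_{\R^d}e^{-|\xi|^2}\xi_1\,(F^2-F\Delta_0F)\,d\xi=c_1\int_{\Sph}\Theta_1|\nabla\chi|^2\,d\Theta+c_2\int_{\Sph}\Theta_1\chi^2\,d\Theta,
\]
where $c_1>0$ and $c_2$ depend only on $d$. If $\chi\not\equiv0$ is supported in a small enough cap around $(1,0,\dots,0)$, the first term dominates, by the Dirichlet--Poincar\'e inequality on the cap. The limit is then positive, so $\Lext f(x)$ has a nonzero limit. This proves (iv) and completes the proof of Theorem \ref{thm:sharp}. \qed

\end{document}
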